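# A BLOCK-KRYLOV PENALTY METHOD FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized block-Krylov penalty algorithm (KPA) for $\min\{\|x\|_1: Ax=b\}$ and bound its total cost in exact arithmetic. KPA uses $A\in\mathbb R^{m\times n}$ only through products $Ax$ and $A^Ty$. Suppose that $A$ has full row rank, that a product costs $\tilde O(n)$ operations, and that bounds on the extreme singular values with constant ratio are known. Then, for every $b$ and every relative accuracy $\epsilon\in[1/n,1]$, KPA finds an $\epsilon$-feasible and $\epsilon$-optimal point with high probability in
$$\tilde O\big(n^{4/3}\epsilon^{-2/3}+n^{23/18}\epsilon^{-8/9}\big)$$
operations. The smoothed penalty method of Aybat and Iyengar has a bound of roughly $n^{3/2}\epsilon^{-3/2}$, and standard first-order methods have $\tilde O(n^{3/2}\epsilon^{-1})$. The main tool is a solver for slowly changing linear systems of bounded trace. We also treat general conditioning, nearly linear storage and noisy measurements.

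## 1. Introduction

We study the cost of solving the basis pursuit problem
$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{subject to}\quad Ax=b,\tag{1.1}$$
where $b\ne0$ and $A\in\mathbb R^{m\times n}$ has full row rank and columns $a_1,\dots,a_n$. In compressed sensing, $A$ is usually dense but comes with a fast transform. We therefore access it only through products $Ax$ and $A^Ty$, each costing at most $\mathcal C\ge n$ operations. We assume neither sparsity of the solution nor a recovery condition on $A$. Such assumptions permit linear convergence [28].

Let $x^*$ solve (1.1), and let $w^*$ solve its dual $\max\{b^Tw:\|A^Tw\|_\infty\le1\}$. We suppose that bounds
$$\rho\ge\max_i\|a_i\|_2,\qquad \beta\ge\|w^*\|_2$$
are given. The values $\rho=\sigma_{\max}(A)$ and $\beta=\sqrt n/\sigma_{\min}(A)$ are always valid. For $\epsilon\in(0,1]$ we seek $x$ with
$$\big|\|x\|_1-\|x^*\|_1\big|\le\epsilon\|x^*\|_1,\qquad \beta\|Ax-b\|_2\le\epsilon\|x^*\|_1.\tag{1.2}$$
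If the data are scaled so that $\|A\|_2=\|x^*\|_1=1$, then $\beta\ge1$, and such an $x$ is $\epsilon$-feasible and $\epsilon$-optimal in the sense of [2]. Put
$$\chi=\rho\beta,\qquad\Gamma=\chi/\epsilon .$$
For a partial DCT matrix with any set of frequencies one can take $\chi=O(\sqrt m)$. The notation $\tilde O$ hides powers of logarithms of the problem parameters and of the inverse failure probability.

Aybat and Iyengar [2, Theorem 2.5] prove that their smoothed penalty algorithm (SPA) needs $O(\sqrt n\,\epsilon^{-\frac32(1+\delta)})$ products, for any fixed $\delta\in(0,1)$ and all sufficiently small $\epsilon$. The constant depends on the $\ell_1$-norm of a feasible point. NESTA [4], for orthonormal rows, and the augmented Lagrangian method [3] have the dependence $\epsilon^{-1}$.

Sharper bounds come from matrix games. Bisection on the radius $t$ in $\min\{\|Ax-b\|_2:\|x\|_1\le t\}$ reduces (1.2) to logarithmically many $\ell_2$-$\ell_1$ games with accuracy of order $1/\Gamma$. The methods of Nesterov [23] and Nemirovski [22] then take $\tilde O(\mathcal C\Gamma)$ operations. Karmarkar, O'Carroll and Sidford [15] solve such games with $\tilde O(\Gamma^{2/3})$ products, which is nearly optimal for deterministic game solvers [17]. Ouyang [25] and Loginov et al. [18] obtain the corresponding rate for quadratic and smooth minimization over the $\ell_1$-ball.

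The bounds of [15, 18, 25] count oracle calls, and the work between calls is substantial. The closest result on total work is [16], which solves the games in $\tilde O(\mathrm{nnz}(A)\Gamma^{2/3}+\Gamma^2)$ operations. For a fast transform, $\mathrm{nnz}(A)$ is of order $mn$. Even if $\mathrm{nnz}(A)$ could be replaced by $\mathcal C$, these results would give
$$\tilde O\big(\min\{\mathcal C\Gamma,\ \mathcal C\Gamma^{2/3}+\Gamma^2\}\big).\tag{1.3}$$

Our results are as follows. All of them concern a randomized algorithm in exact real arithmetic that is given $\rho$ and $\beta$.

(a) For $\epsilon\ge\chi^{-2}$, KPA achieves (1.2) in
$$\tilde O\big(\mathcal C\,\Gamma^{2/3}+\mathcal C^{5/6}\,\Gamma^{8/9}\big)\tag{1.4}$$
operations. The second term equals $(\mathcal C\Gamma^{2/3})^{5/6}(\Gamma^2)^{1/6}$. Hence (1.4) never exceeds (1.3), and it is polynomially smaller once $\Gamma$ is polynomially larger than $\mathcal C^{3/4}$. Theorem 2.5 also covers smaller $\epsilon$.

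(b) If $\mathcal C=\tilde O(n)$, $\chi=\Theta(\sqrt n)$ and $\epsilon\ge1/n$, then KPA can run with $\tilde O(n)$ storage in $\tilde O(n^{4/3}\epsilon^{-2/3}+n^{19/15}\epsilon^{-14/15})$ operations. See Corollary 2.6.

(c) Let $H\succeq I$ be $m\times m$ with $\operatorname{tr}(H-I)\le\nu$, and let $1\le s\le\nu$. We construct a constant-factor approximation of $H^{-1}$ that is applied with $\tilde O((\nu/s)^{1/3})$ products with $H$, and with $\tilde O(m+s^2)$ further operations per product. Building it costs $\tilde O(s)$ times this bound. See Lemma 4.2.

The cube root in (c) is the source of (1.4). Removing the top $s$ eigenvalues and running Chebyshev iteration would give $(\nu/s)^{1/2}$ products. Conjugate gradients alone give $\nu^{1/3}$ by the outlier analysis of [1], which would lead to $\mathcal C\Gamma^{8/9}$.

For example, let $\mathcal C=\tilde O(n)$, $\chi=\sqrt n$ and $\epsilon=n^{-1/2}$. The exponent of $n$ is about $9/4$ for SPA, $2$ in (1.3), and $31/18$ in (1.4). For these $\mathcal C$ and $\chi$ and all $\epsilon\ge1/n$, (1.4) is at most $\tilde O(n^{13/6})$. This is below the $n^{\omega+o(1)}\log(1/\epsilon)$ cost of general linear programming [14] for each bound on the matrix multiplication exponent $\omega$ quoted there.

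Several ideas are borrowed.

- The basic step is a preconditioned primal-dual step of the kind in [7].
- Raising the weight of a badly violated constraint is width reduction [9, 12].
- Paying for selected columns out of a regularizer appears in [25], and the use of bounded-trace systems appears in [16].
- Block Krylov solvers with cheap projections and a structured inner inverse go back to [11, 27].
- Least singular values of random block Krylov matrices are studied in [8, 24, 27], and diagonal perturbation is used to separate eigenvalues in [19].

Section 2 states the algorithm and proves the complexity bounds. Section 3 treats noisy measurements. Section 4 constructs the linear solver.

## 2. A variable-metric penalty method for $\ell_1$-minimization

We write $x(i)$ for the components of $x$, and $\|z\|_B^2=z^TBz$. Real operations, comparisons and uniform random draws have unit cost. Duality gives $\|A^Tw^*\|_\infty=1$ and $b^Tw^*=\|x^*\|_1$. Hence $\chi\ge1$, $\|b\|_2/\rho\le\|x^*\|_1\le\beta\|b\|_2$, and, for all $x$,
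$$\|x\|_1-\|x^*\|_1\ \ge\ -w^{*T}(b-Ax)\ \ge\ -\beta\|Ax-b\|_2.\tag{2.1}$$

A run of KPA takes an estimate $\eta\ge\|b\|_2/\rho$ of $\|x^*\|_1$, an integer $k\ge1$, an accuracy $\epsilon$, and a failure probability $p\le1/2$. Its parameters are
$$\theta=\frac\eta k,\qquad \lambda=\rho^2\ln\frac{4m}p,\qquad \ell=\lceil2\log_2n\rceil+8,$$
$$\tau=\frac1{6\sqrt{1+\lambda\beta^2/k}},\qquad T=\Big\lceil\frac{4\ell}{\tau\epsilon}\Big\rceil,\qquad\zeta=\frac1{11\ell T(1+\chi)}.$$
Infeasibility is penalized in the norm $\|\cdot\|_{M^{-1}}$, where
$$M=\theta\big(\lambda I+A\operatorname{diag}(c)A^T\big)$$
and $c\in\mathbb Z_+^n$ starts at zero. The algorithm uses two subroutines.

- INSERT$(i)$ adds one to $c(i)$. It then aborts the run if $\|c\|_1>5\ell k$.
- SOLVE$(z)$ returns an approximation $y$ of $M^{-1}z$. The call is *accurate* if $\rho\|y-M^{-1}z\|_2\le\zeta$.

The run is displayed in Figure 2.1, where $D=\operatorname{diag}(d)$.

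> **0.** Repeat $k$ times: $g\leftarrow A^T\,$SOLVE$(b)$; INSERT$(\arg\max_i|g(i)|)$.
> Then set $x_0=0$, $r=b$, $R=0$, $d=f=(\eta/n)\mathbf 1$.
>
> For $t=1,\dots,T$, perform Steps 1–4.
>
> **1.** While $\|f\|_1\ge\theta$: draw $i$ with probability $f(i)/\|f\|_1$; set $f\leftarrow(1-\theta/\|f\|_1)f$; INSERT$(i)$.
>
> **2.** Set $y\leftarrow$ SOLVE$(R+r)$ and $g\leftarrow A^Ty$. If $\|g\|_\infty>7$, call INSERT$(\arg\max_i|g(i)|)$ and repeat Step 2.
>
> **3.** Set $x_t\leftarrow\arg\min_x\{\tau\|x\|_1-\frac19g^Tx+\frac12\|x-x_{t-1}\|^2_{D^{-1}}\}$, then $r\leftarrow b-Ax_t$ and $R\leftarrow R+r$.
>
> **4.** Componentwise, set $f\leftarrow f+(|x_t|-d)_+$ and $d\leftarrow\max\{d,|x_t|\}$.
>
> **Return** $\hat x=\frac1T\big(\sum_{t=1}^Tx_t+\theta\operatorname{diag}(c)A^T\,\text{SOLVE}(R)\big)$.

FIG. 2.1. *One run of KPA.*

Some bounds hold in every run. Step 3 is a soft-thresholding that moves coordinate $i$ by at most $(7/9+\tau)d(i)\le d(i)$. Since $|x_{t-1}|\le d$, Step 4 at most doubles each weight. After Step 1, $\|d\|_1/\theta$ is less than one plus the number of draws made so far, and hence at most $\|c\|_1\le5\ell k$. Consequently, at all times,
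$$\|d\|_1\le10\ell\eta,\qquad\|r\|_2\le11\ell\rho\eta.\tag{2.2}$$
Also $\theta a_i^TM^{-1}a_i\le\rho^2/\lambda\le1$. By the Sherman–Morrison formula, for every $z$,
$$\text{INSERT}(i)\text{ lowers }\|z\|^2_{M^{-1}}\text{ by at least }\tfrac\theta2(a_i^TM^{-1}z)^2.\tag{2.3}$$

**LEMMA 2.1.** *With probability at least $1-p/2$, the bound $ADA^T\preceq2M$ holds at every execution of Step 3.*

*Proof.* Let $Y_j=a_ia_i^T/\rho^2$ if the $j$-th draw in Step 1 returns $i$, and let $Y_j=0$ if there is no such draw. Let $\mathbb E_j$ denote expectation conditional on everything before that draw. Since $0\preceq Y_j\preceq I$,
$$\log\mathbb E_je^{-Y_j}\preceq\mathbb E_je^{-Y_j}-I\preceq-\tfrac12\mathbb E_jY_j.$$
For a fixed symmetric $B$ and a bounded random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}\exp(B+\log\mathbb Ee^X)$ [29, Corollary 3.3]. Thus
$$\operatorname{tr}\exp\sum_{l\le j}\big(\tfrac12\mathbb E_lY_l-Y_l\big)$$
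is a nonnegative supermartingale that starts at $m$. With probability at least $1-p/2$ it never exceeds $2m/p$. In that case, for all $j$,
$$\sum_{l\le j}\mathbb E_lY_l\preceq2\sum_{l\le j}Y_l+2\ln(2m/p)I.$$
Each draw subtracts $\theta$ times its sampling distribution from $f$. Therefore $\theta\rho^2$ times the left side equals $A\operatorname{diag}(d-f)A^T$. At Step 3 we have $\|f\|_1<\theta$, so $A\operatorname{diag}(f)A^T\preceq\theta\rho^2I$. Adding the two bounds proves the claim. □

Call a run *regular* if the conclusion of Lemma 2.1 holds and every call to SOLVE is accurate.

**LEMMA 2.2.** *Consider a regular run with $\eta\ge\|x^*\|_1$. After Step 0, after every later insertion, and after every Step 4,*
$$\tau\sum_{j=1}^t\big(\|x_j\|_1-\|x^*\|_1\big)+\frac1{18}\|R\|^2_{M^{-1}}+\frac\theta2\|c\|_1\le(\ell+2)\eta,\tag{2.4}$$
*where $t$ is the number of completed iterations.*

*Proof.* We first show that $E=\|b\|^2_{M^{-1}}$ is at most $4\eta$ after Step 0. Since $b=Ax^*$, we have $\|A^TM^{-1}b\|_\infty\ge E/\eta$. While $E>4\eta$, the selected index therefore satisfies
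$$|a_i^TM^{-1}b|\ge E/\eta-2\zeta\ge3E/(4\eta).$$
By (2.3), the insertion lowers $E$ by at least $\theta E^2/(4\eta^2)$, and so raises $1/E$ by at least $\theta/(4\eta^2)$. Since $k\theta=\eta$ and $E$ never increases, $k$ insertions suffice.

Let $J$ count the insertions made in Step 2, and define
$$P=\|R\|^2_{M^{-1}}+\|r\|^2_{M^{-1}},$$
$$\phi(x,d)=\sum_{i=1}^n\Big[\frac{x(i)^2/2-x(i)x^*(i)}{d(i)}-|x^*(i)|\log_2\frac{nd(i)}\eta\Big],$$
$$\Psi=\tau\sum_{j\le t}\big(\|x_j\|_1-\|x^*\|_1\big)+\frac P{18}+\frac{\theta J+\|d\|_1}2+\phi(x_t,d).$$
After Step 0, $\Psi\le(\frac29+\frac12)\eta$. We follow $\Psi$ through each step.

(i) *Insertions.* No insertion increases $P$. An insertion in Step 2 has $|a_i^TM^{-1}(R+r)|\ge6$, so by (2.3) it lowers $P$ by at least $9\theta$. This pays for the increase of $J$. Thus $\Psi$ does not increase.

(ii) *Step 3.* Let primes denote the updated values. The optimality condition for $x_t$, together with $g^T(x^*-x_t)=y^Tr'$, gives
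$$\tau\big(\|x_t\|_1-\|x^*\|_1\big)+\tfrac19y^Tr'\le\phi(x_{t-1},d)-\phi(x_t,d)-\tfrac12\|x_t-x_{t-1}\|^2_{D^{-1}}.\tag{2.5}$$
With all norms taken in $M^{-1}$,
$$2(R+r)^TM^{-1}r'=\|R'\|^2-\|R\|^2+\|r\|^2-\|r'-r\|^2\ge P'-P-3\|r'-r\|^2.$$
Here we used $\|r'\|^2\le2\|r\|^2+2\|r'-r\|^2$. Regularity implies
$$\|r'-r\|^2_{M^{-1}}\le3\|x_t-x_{t-1}\|^2_{D^{-1}}.\tag{2.6}$$
By accuracy and (2.2), $y^Tr'$ differs from $(R+r)^TM^{-1}r'$ by at most $\eta/T$. Substituting these estimates in (2.5) shows that $\Psi$ increases by at most $\eta/(9T)$.

(iii) *Step 4.* Suppose that $d(i)$ rises from $u$ to $u'=|x_t(i)|\in(u,2u]$. The resulting change in $\Psi$ is at most
$$\frac{u'-u}2\Big(1-\frac{u'}u\Big)+|x^*(i)|\Big(\frac{u'-u}u-\log_2\frac{u'}u\Big).$$
This is nonpositive, because $z\le\log_2(1+z)$ on $[0,1]$.

It follows that $\Psi\le5\eta/6$ throughout. At the times in the statement we have $|x_t|\le d$, so (2.2) gives
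$$\phi(x_t,d)\ge-\big(1+\log_2(10\ell n)\big)\eta\ge-\ell\eta.$$
Counting the insertions of Steps 0, 1 and 2 gives $\theta\|c\|_1\le\eta+\|d\|_1+\theta J$. Hence (2.4) holds, even with $\ell+4/3$ in place of $\ell+2$. □

**THEOREM 2.3.** *A regular run with $\eta\ge\|x^*\|_1$ does not abort, and its output satisfies*
$$\big|\|\hat x\|_1-\|x^*\|_1\big|\le\epsilon\eta,\qquad\beta\|A\hat x-b\|_2\le\epsilon\eta.$$

*Proof.* By (2.1) and Young's inequality, the first term of (2.4) is at least
$$-\tau w^{*T}R\ge-\tfrac1{36}\|R\|^2_{M^{-1}}-9\tau^2\|w^*\|_M^2.$$
Dual feasibility and $\|c\|_1\ge k$ give
$$\|w^*\|^2_M\le\theta\big(\lambda\beta^2+\|c\|_1\big)\le\frac{\theta\|c\|_1}{36\tau^2}.$$
Since $\ell\ge8$, we obtain
$$\tfrac1{36}\|R\|^2_{M^{-1}}+\tfrac\theta4\|c\|_1\le\tfrac54\ell\eta.$$
Thus $\|c\|_1\le5\ell k$ after every insertion, and the run does not abort. Also $\|R\|^2_{M^{-1}}\le45\ell\eta$.

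At the end of the run put
$$\gamma=\frac{\ell}{\tau T}\le\frac\epsilon4,\qquad \bar x=\frac1T\sum_tx_t,\qquad v=\frac{M^{-1}R}T,\qquad\tilde x=\bar x+\theta\operatorname{diag}(c)A^Tv.$$
Then $\|v\|_M\le\sqrt{45\ell\eta}/T$, and (2.4) gives $\|\bar x\|_1\le\|x^*\|_1+\frac54\gamma\eta$. By Cauchy–Schwarz and $\tau\le1/6$,
$$\|\tilde x-\bar x\|_1\le\sqrt{\theta\|c\|_1}\,\|v\|_M\le15\ell\eta/T\le\tfrac52\gamma\eta.$$
Since $b-A\bar x=Mv$, we have $b-A\tilde x=\theta\lambda v$. Therefore
$$\beta\|A\tilde x-b\|_2\le\beta\sqrt{\theta\lambda}\,\|v\|_M\le\frac{\sqrt{45\ell}\,\eta}{6\tau T}\le\gamma\eta.$$
Accuracy of the last call gives $\|\hat x-\tilde x\|_1\le5\ell\eta\zeta/T\le\zeta\gamma\eta$, and $\zeta(1+\chi)\le1/4$. So both $\|\hat x\|_1-\|x^*\|_1$ and $\beta\|A\hat x-b\|_2$ are at most $4\gamma\eta$. The lower bound on $\|\hat x\|_1$ follows from (2.1). □

The cost of the subroutines is given by the next lemma, which is proved in Section 4.

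**LEMMA 2.4.** *Let $s\ge1$ be an integer and let $q_0=(1+k/s)^{1/3}$. INSERT and SOLVE can be implemented with storage $\tilde O(n+q_0s^2)$, at an amortized cost per call of $\tilde O(q_0)$ products with $A$ or $A^T$ and $\tilde O(q_0(n+s^2))$ other operations. With probability at least $1-p/2$, all calls to SOLVE in a run are accurate.*

We can now prove the main result.

**THEOREM 2.5.** *Let $\rho$ and $\beta$ be given. Fix $\epsilon\in(0,1]$, $p\in(0,1/2]$ and an integer $s\ge1$, and put*
$$k=\big\lceil\min\{\Gamma^{2/3},\chi^2\}\big\rceil,\qquad N=\big(\Gamma^{2/3}+\epsilon^{-1}\big)\,(1+k/s)^{1/3}.$$
*In exact arithmetic, a point that satisfies (1.2) with probability at least $1-p$ can be computed with*

*(i) $\tilde O(N)$ products with $A$ or $A^T$,*

*(ii) $\tilde O(N(n+s^2))$ other operations, and*

*(iii) storage for $\tilde O\big(n+s^2(1+k/s)^{1/3}\big)$ numbers, apart from that used by the product routine.*

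*Proof.* Run Figure 2.1 with accuracy $\epsilon/8$ for each $\eta=2^j\|b\|_2/\rho$, $0\le j\le\lceil\log_2\chi\rceil$. Call an output $x$ *admissible* if $\beta\|Ax-b\|_2\le\frac\epsilon2\|x\|_1$. Return the admissible output of least $\ell_1$-norm, or zero if there is none.

One of these runs has $\|x^*\|_1\le\eta\le2\|x^*\|_1$. By Lemmas 2.1 and 2.4 it is regular with probability at least $1-p$. Theorem 2.3 then shows that its output satisfies (1.2) with $\epsilon/4$ in place of $\epsilon$, and so is admissible. The returned point $x$ therefore has $\|x\|_1\le(1+\epsilon/4)\|x^*\|_1$. Admissibility gives the residual bound in (1.2), and (2.1) gives the lower bound on $\|x\|_1$.

Every run makes $O(T+\ell k)$ subroutine calls. Outside the subroutines it uses $O(1)$ products and $O(n)$ operations per call. Finally,
$$T+\ell k=\tilde O\big(k+\epsilon^{-1}+\Gamma/\sqrt k\big)=\tilde O\big(\Gamma^{2/3}+\epsilon^{-1}\big).$$
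Lemma 2.4 now gives (i)–(iii). □

**COROLLARY 2.6.** *Under the assumptions of Theorem 2.5, the total cost is (1.4) whenever $\epsilon\ge\chi^{-2}$. If $\mathcal C=\tilde O(n)$ and $\chi=\Theta(\sqrt n)$, the following total costs are attainable:*

*(i) $\tilde O(n^{4/3}\epsilon^{-2/3}+n^{23/18}\epsilon^{-8/9})$ for $\epsilon\ge1/n$;*

*(ii) $\tilde O(n^{7/6}\epsilon^{-1})$ for $\epsilon\le1/n$;*

*(iii) $\tilde O(n^{4/3}\epsilon^{-2/3}+n^{19/15}\epsilon^{-14/15})$ with $\tilde O(n)$ storage, for $\epsilon\ge1/n$.*

*Proof.* The condition $\epsilon\ge\chi^{-2}$ is equivalent to $\epsilon^{-1}\le\Gamma^{2/3}$. Taking $s=\lceil\sqrt{\mathcal C}\rceil$ gives (1.4) and (i). It also gives (ii), since there $\Gamma^{2/3}=O(\epsilon^{-1})$ and $k=O(n)$.

For (iii), take $s=\lceil\min\{n^{1/2},(n^3/k)^{1/5}\}\rceil$. Then $s^2(1+k/s)^{1/3}=O(n)$ and $(1+k/s)^{1/3}=O(1+k^{2/5}n^{-1/5})$. □

**Remark 2.1.** Applying Theorem 2.5 with accuracies $2^{-j}$ and failure probabilities $2^{-j}p$, $j\ge1$, gives a schedule that does not depend on the target accuracy, as in [2]. This adds only logarithmic factors. KPA needs $\beta$ as an input. The theorem in [2] does not, but it applies only below an accuracy threshold that depends on $\sigma_{\min}(A)$.

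## 3. Extension of KPA to noisy recovery

For $0<\delta<\|b\|_2$, consider
$$\min\{\|x\|_1:\|Ax-b\|_2\le\delta\}.\tag{3.1}$$
Let $x_\delta$ solve (3.1). By Slater's condition there is a dual solution $w_\delta$ with $\|A^Tw_\delta\|_\infty=1$ and $\|x_\delta\|_1=b^Tw_\delta-\delta\|w_\delta\|_2$.

Let $\eta\ge\|x^*\|_1$ be a given bound on the value of the noiseless problem. Then $\delta\|w_\delta\|_2\le b^Tw_\delta\le\eta$. In this section $\beta$ is any given number with $\|w_\delta\|_2\le\beta\le\eta/\delta$, for example $\min\{\eta/\delta,\sqrt n/\sigma_{\min}(A)\}$.

**THEOREM 3.1.** *Given such $\eta$ and $\beta$, and within the bounds of Theorem 2.5, one can compute a point $\hat x$ that satisfies, with probability at least $1-p$,*
$$\big|\|\hat x\|_1-\|x_\delta\|_1\big|\le\epsilon\eta,\qquad\|A\hat x-b\|_2\le\delta+\epsilon\eta/\beta.$$

*Proof.* Use one run with two changes. First, replace $\lambda$ by $\max\{\lambda,k\delta^2/\eta^2\}$. This raises $\lambda\beta^2/k$ by at most one, and it ensures that $\mu=\theta\lambda\ge\delta^2/\eta$. Second, start from $z_0=0$, let $z_t$ be the projection of $z_{t-1}+\mu y/9$ on the ball of radius $\delta$, and set $r=b-Ax_t-z_t$ in Step 3.

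The bounds (2.2) and (2.3), Lemmas 2.1 and 2.4, and the analysis of Step 0 remain valid. Let $z_\delta=b-Ax_\delta$. In $\Psi$, replace $x^*$ by $x_\delta$ and add the term $\|z_t-z_\delta\|_2^2/(2\mu)$, which is initially at most $\eta/2$. The projection satisfies
$$\tfrac19y^T(z_\delta-z_t)\le\tfrac1{2\mu}\big(\|z_{t-1}-z_\delta\|_2^2-\|z_t-z_\delta\|_2^2-\|z_t-z_{t-1}\|_2^2\big).$$
Since $r'=A(x_\delta-x_t)+z_\delta-z_t$, adding this to the optimality condition for $x_t$ gives the counterpart of (2.5). Since $ADA^T+\mu I\preceq3M$, the counterpart of (2.6) is
$$\|r'-r\|^2_{M^{-1}}\le3\big(\|x_t-x_{t-1}\|^2_{D^{-1}}+\|z_t-z_{t-1}\|_2^2/\mu\big).$$
As $4/3+1/2<2$, (2.4) holds with $x_\delta$ in place of $x^*$.

Moreover $\|x_t\|_1-\|x_\delta\|_1\ge-w_\delta^T(b-Ax_t-z_t)$. The proof of Theorem 2.3 therefore applies with $w_\delta$. It yields $\|\hat x\|_1\le\|x_\delta\|_1+\epsilon\eta$ and $\beta\|b-A\hat x-\bar z\|_2\le\epsilon\eta$, where $\bar z$ is the mean of the $z_t$. The residual bound follows from $\|\bar z\|_2\le\delta$. Finally, $\|\hat x\|_1\ge w_\delta^TA\hat x\ge\|x_\delta\|_1-\epsilon\eta$. □

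## 4. Implementation details of KPA

We build an approximate inverse of a fixed matrix and then show how to update it. The notation in Sections 4.1–4.3 is local to them.

### 4.1. Tools

We use four known results. Here $C$ and $c_0\le1$ are positive universal constants.

**(F1)** (Minami [20]; general form in [10].) Let $H$ be a symmetric $m\times m$ matrix, and let $\xi$ be uniform on $[0,1]^m$. The probability that $H+\operatorname{diag}(\xi)$ has at least two eigenvalues, with multiplicity, in a given interval $I$ is at most $C(m|I|)^2$.

**(F2)** (Restricted isometry [13, Chapter 12].) Draw $m'/2$ rows independently and uniformly from the orthogonal Walsh–Hadamard matrix of order $m'$. Scale them by $\sqrt2$ to form a matrix $F$ with unit columns. For $p\le1/2$, with probability at least $1-p/3$, we have $\|Fz\|_2^2\ge\frac12\|z\|_2^2$ for all $z$ with at most $c_0m'/\ln^4(m'/p)$ nonzero entries.

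**(F3)** (Carbery and Wright [6].) Let $f\not\equiv0$ be a polynomial of degree at most $r$, and let $\xi$ be uniform on a cube. Then $\Pr\big(|f(\xi)|\le t\,\mathbb E|f(\xi)|\big)\le Crt^{1/r}$ for $t>0$.

**(F4)** (Bitmead and Anderson [5], Morf [21]; see [26, Chapter 5].) Let $X$ be positive definite of order $N$, and let $S$ be the down-shift matrix. Suppose that $X-SXS^T$ is given as a product of an $N\times r$ and an $r\times N$ matrix. With $\tilde O(r^2N)$ operations and $\tilde O(rN)$ storage one can compute a representation of $X^{-1}$ that is applied to a vector in $\tilde O(rN)$ operations.

### 4.2. Choice of the starting block

Let $H\succeq I$ be $m\times m$ with $\operatorname{tr}(H-I)\le\nu$, and let $1\le s\le\nu$. Put
$$q=\big\lceil\min\{(\nu/s)^{1/3},\,m/s\}\big\rceil,\qquad h=\nu+2,\qquad\bar H=H+\operatorname{diag}(\xi),$$
with $\xi$ as in (F1). Then $H\preceq\bar H\preceq2H$, and the spectrum of $\bar H$ lies in $[1,h]$.

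Let the columns $u_i$ of $U$ be orthonormal eigenvectors of $\bar H$ for all eigenvalues above $3q^2$. By Weyl's inequality there are at most $\min\{m,\nu/q^2\}\le qs$ of them. They are used only in the analysis. For a matrix $V$, let $K_j$ have the columns $(\bar H/h)^iv$, where $v$ runs over the columns of $V$ and $0\le i<j$.

A dense $V$ would be too expensive to apply. The next lemma provides a fast one whose Krylov space reaches every direction in the range of $U$.

**LEMMA 4.1.** *There are a random $V\in\mathbb R^{m\times\bar s}$ with $\bar s=\tilde O(s)$, and a number $\alpha_1=\tilde O(q)$ depending only on $m,\nu,s,p$, with the following properties. Generating $V$, storing it, and multiplying by $V$ or $V^T$ each cost $\tilde O(m+s)$. Always $\|K_q\|_2\le e^{\alpha_1}$. With probability at least $1-p$,*
$$\|K_q^TUy\|_2\ge e^{-\alpha_1}\|y\|_2\quad\text{for all }y.\tag{4.1}$$

*Proof.* (i) *Eigenvalue gaps.* Cover $[1,h]$ by $O(h/\Delta)$ intervals of length $2\Delta$, spaced $\Delta$ apart. By (F1), for a suitable $\Delta=\Theta(p/(hm^2))$, all eigenvalue gaps of $\bar H$ are at least $\Delta$ with probability at least $1-p/3$.

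(ii) *A spreading map.* Let $m'\in[2m,4m)$ be a power of two, and draw $F$ as in (F2). At least $m$ Hadamard rows are never drawn. Use $m$ of them as the columns of $\Phi\in\mathbb R^{m'\times m}$, so that $\Phi^T\Phi=I$ and $F\Phi=0$. Put $\pi=c_0/\ln^4(m'/p)$.

Let $z\in\ker F$ be a unit vector. Let $I$ index its $\lfloor\pi m'\rfloor$ largest entries, and let $t$ be the largest remaining magnitude. On the event in (F2),
$$\|z_I\|_2\le\sqrt2\,\|Fz_{I^c}\|_2\le\sqrt2\,m't,$$
so $1\le3m't$. Hence a uniformly random row $\varphi^T$ of $\Phi$ satisfies
$$\Pr\big(|\varphi^Tw|\ge\|w\|_2/(3m')\big)\ge\pi\quad\text{for every }w\in\mathbb R^m.\tag{4.2}$$
For the rest of the probability estimate, fix $\bar H$ and $\Phi$ for which the events in (i) and (ii) hold.

(iii) *One column.* The columns of $V$ are generated independently. To generate one, draw $q$ groups of $\lceil\pi^{-1}\ln(4q)\rceil$ independent random rows of $\Phi$. Let $v$ be their linear combination with independent coefficients uniform on $[-1,1]$.

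Write $Y_r(v)=U^T[v,(\bar H/h)v,\dots,(\bar H/h)^{r-1}v]$. We claim that there is $\alpha=\tilde O(q)$ such that, for $1\le r\le q$ and every fixed $Q$ with $r$ orthonormal columns,
$$\Pr\big(|\det Q^TY_r(v)|\ge e^{-r\alpha}\big)\ge\tfrac12.\tag{4.3}$$
By the Cauchy–Binet formula,
$$f(v):=\det Q^TY_r(v)=\sum_{|I|=r}\det(Q_I)\det(W_I)\prod_{i\in I}u_i^Tv,$$
where $W_I$ is the Vandermonde matrix of the eigenvalues of $\bar H/h$ indexed by $I$. Since $\sum_I\det(Q_I)^2=1$, some $I=\{i_1,\dots,i_r\}$ has a coefficient of magnitude at least $m^{-r/2}(\Delta/h)^{rq}$.

Let $\hat f(v_1,\dots,v_r)$ be the coefficient of $t_1\cdots t_r$ in $f(\sum_jt_jv_j)$. This form is multilinear, and $\hat f(u_{i_1},\dots,u_{i_r})$ is the coefficient just found. Replace its arguments one at a time by sampled rows.

At the $j$-th replacement, $\hat f$ is a linear functional of its $j$-th argument. This functional depends only on the first $j-1$ groups, and its norm is at least the current value of $|\hat f|$. By (4.2), except with probability $1/(4q)$, the $j$-th group contains a row that reduces $|\hat f|$ by at most a factor $3m'$. So, with probability at least $3/4$, we find sampled rows with
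$$|\hat f(\varphi_1,\dots,\varphi_r)|\ge(3m')^{-r}m^{-r/2}(\Delta/h)^{rq}.$$

Condition on the sampled rows, and let $t_1,\dots,t_r$ be the random coefficients of these $r$ rows in $v$. As a function of all the coefficients, $f(v)$ is homogeneous of degree $r$. Its only monomial that is odd in each of $t_1,\dots,t_r$ is $t_1\cdots t_r$. Therefore
$$\mathbb E|f(v)|\ge\big|\mathbb E[f(v)\,t_1\cdots t_r]\big|=3^{-r}|\hat f(\varphi_1,\dots,\varphi_r)|.$$
Now (F3) with $t=(4Cr)^{-r}$ proves (4.3), since $(3/4)^2>1/2$.

(iv) *One batch.* Let $V$ consist of $L=\lfloor\log_2m\rfloor+1$ batches, each with $\lceil24s+8\ln(3L/p)\rceil$ columns. Then $V$ is $\Phi^T$ times a matrix with $\tilde O(qs)$ nonzero entries. As $qs\le m+s$, the fast Hadamard transform gives the stated costs. Rows of $\Phi$ have norm at most one. We may thus enlarge $\alpha=\tilde O(q)$ so that $\alpha\ge1$ and $\|K_q\|_2\le e^\alpha$ always.

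Fix a nonzero subspace $E$ of the coordinate space of $U$, of dimension $n_E\le qs$. Reveal the columns of a batch one at a time. Let $B$ be $e^{-6\alpha}I$ plus the compression to $E$ of $\sum Y_q(v)Y_q(v)^T$, summed over the revealed columns. Call an eigenvalue of $B$ *small* if it is at most $2e^{-6\alpha}$.

Suppose that more than $n_E/2$ eigenvalues are small. Let $Q$ consist of $r=\min\{q,\lceil n_E/2\rceil\}$ of their eigenvectors, so that $B^{-1}\succeq\frac12e^{6\alpha}QQ^T$ on $E$. If the next column satisfies the event in (4.3), the matrix determinant lemma shows that $\det B$ grows by a factor of at least
$$\big(\tfrac12e^{6\alpha}\big)^r\,|\det Q^TY_r(v)|^2\ge e^{3\alpha r}.$$
The eigenvalues of $B$ never decrease and lie in $[e^{-6\alpha},e^{3\alpha}]$. So such growth can occur at most $3n_E/r\le6s$ times. Each attempt succeeds with conditional probability at least $1/2$. By comparison with a binomial variable and Hoeffding's inequality, at most $n_E/2$ eigenvalues are small at the end of the batch, except with probability $p/(3L)$.

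(v) *All batches.* Let $E_0$ be the whole coordinate space. Apply (iv) to batch $l$ with $E=E_{l-1}$, and let $E_l$ be the span of the eigenvectors whose eigenvalues are small at its end. With probability at least $1-p/3$, each batch halves the dimension, and then $E_L=\{0\}$.

Write $y=\sum_ly_l$ with $y_l\in E_{l-1}\cap E_l^\perp$. Put $y_{<l}=\sum_{j<l}y_j$ and $\varsigma=\|K_q^TUy\|_2$. Since $y-y_{<l}\in E_{l-1}$, the definition of $E_l$ gives
$$e^{-3\alpha}\|y_l\|_2\le\|K_q^TU(y-y_{<l})\|_2\le\varsigma+e^\alpha\|y_{<l}\|_2.$$
Hence $\varsigma+\|y_{<l+1}\|_2\le e^{5\alpha}(\varsigma+\|y_{<l}\|_2)$. By induction, (4.1) holds with $\alpha_1=5\alpha L$. □

### 4.3. An approximate inverse

A Chebyshev polynomial of degree $O(q)$ handles the eigenvalues up to $6q^2$, but it is exponentially large beyond them. We cancel this growth by a single correction from the block Krylov space. The costs of the two parts are then added rather than multiplied.

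**LEMMA 4.2.** *Let $H,\nu,s,q$ be as in Section 4.2. One can construct a symmetric operator $Z$ such that $\frac13H^{-1}\preceq Z\preceq H^{-1}$ with probability at least $1-p$. Applying $Z$ takes $\tilde O(q)$ products with $H$ and $\tilde O(q(m+s^2))$ other operations. The construction takes $\tilde O(s)$ times these bounds, and the storage is $\tilde O(m+qs^2)$.*

*Proof.* Let $\psi$ be the Chebyshev polynomial for $[1,6q^2]$, normalized by $\psi(0)=1$. Choose its degree $q_1=O(q)$ so that $|\psi|\le1/4$ on that interval. Its roots are at least one, so $|\psi|\le h^{q_1}$ on $[1,h]$. Choose an integer $j=\tilde O(q)$, and then $\vartheta=e^{-\tilde O(q)}$, such that
$$\sqrt m\,h^{q_1}\big(2^{-j}e^{2\alpha_1}+\vartheta h^je^{\alpha_1}\big)\le\tfrac14.\tag{4.4}$$
With $\bar q=q+j$, define
$$K=K_{\bar q},\qquad G=K^T\bar HK,\qquad X=G^2+\vartheta^4I,$$
$$Z=\bar H^{-1}\big(I-\psi(\bar H)^2\big)+\psi(\bar H)\,KGX^{-1}K^T\,\psi(\bar H).$$
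The first summand is a polynomial in $\bar H$ of degree $O(q)$.

*Accuracy.* Put $\Pi=\bar H^{1/2}KGX^{-1}K^T\bar H^{1/2}$. Then
$$I-\bar H^{1/2}Z\bar H^{1/2}=\psi(\bar H)(I-\Pi)\psi(\bar H).\tag{4.5}$$
On a left singular vector of $\bar H^{1/2}K$ with singular value $t$, $\Pi$ acts as multiplication by $t^4/(t^4+\vartheta^4)$. Therefore
$$0\preceq\Pi\preceq I,\qquad\|(I-\Pi)^{1/2}\bar H^{1/2}K\|_2\le\vartheta.\tag{4.6}$$

Assume (4.1), and let $u$ be a unit eigenvector of $\bar H$ with eigenvalue $\sigma>6q^2$. There is a vector $w$ with $U^TK_qw=U^Tu$ and $\|w\|_2\le e^{\alpha_1}$. Thus $K_qw=u+z$, where $U^Tz=0$ and $\|z\|_2\le e^{2\alpha_1}$.

Multiply this identity by $(\bar H/\sigma)^{j+1/2}$. The vector $z$ involves only eigenvalues below $\sigma/2$, and the columns of $(\bar H/h)^jK_q$ are columns of $K$. We obtain
$$\bar H^{1/2}Kw'=u+z',\qquad\|w'\|_2\le h^je^{\alpha_1},\qquad\|z'\|_2\le2^{-j}e^{2\alpha_1}.$$
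By (4.4) and (4.6), $\|(I-\Pi)^{1/2}\psi(\bar H)u\|_2\le1/(4\sqrt m)$.

So $(I-\Pi)^{1/2}\psi(\bar H)$ has norm at most $1/4$ on the span of these eigenvectors. The same bound holds on the orthogonal complement, by the choice of $\psi$. Hence (4.5) lies between $0$ and $I/4$, which means $\frac34\bar H^{-1}\preceq Z\preceq\bar H^{-1}$. Since $H\preceq\bar H\preceq2H$, the spectral claim follows.

*Cost.* A product with $K$ or $K^T$ takes $\bar q$ products with $\bar H$ and with $V$ or $V^T$, using Horner's rule for $K$. The matrix $K$ is never stored.

Order the columns $(\bar H/h)^iv_a$ of $K$ lexicographically by $(a,i)$. Then
$$G_{(a,i),(a',i')}=g^{aa'}_{i+i'},\qquad g^{aa'}_l=v_a^T\bar H(\bar H/h)^lv_{a'}.$$
These $O(\bar q\bar s^2)$ numbers are computed, one column $v_{a'}$ at a time, with $O(\bar q\bar s)$ products with $\bar H$ and $V^T$. The matrix $G$ consists of $\bar s^2$ Hankel blocks of order $\bar q$. The FFT therefore applies it in $\tilde O(\bar q\bar s^2)$ operations.

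For $i,i'\ge1$, the sum that defines $G^2$ telescopes:
$$(X-SXS^T)_{(a,i),(a',i')}=\sum_{o=1}^{\bar s}\big(g^{ao}_{i+\bar q-1}\,g^{oa'}_{i'+\bar q-1}-g^{ao}_{i-1}\,g^{oa'}_{i'-1}\big).$$
This is an explicit factorization with inner dimension $2\bar s$. The remaining entries lie in $\bar s$ rows and $\bar s$ columns, which $O(\bar s)$ products with $G$ determine. Thus (F4) applies with $N=\bar q\bar s$ and $r\le4\bar s$. It prepares $X^{-1}$ in $\tilde O(qs^3)$ operations and applies it in $\tilde O(qs^2)$. Adding these costs proves the lemma. □

### 4.4. Updating the metric

*Proof of Lemma 2.4.* Let $H=M/(\theta\lambda)$ and $\nu=5\ell k$. Until a run aborts,
$$\operatorname{tr}(H-I)\le\rho^2\|c\|_1/\lambda\le\nu.$$
A product with $H$ takes one product with each of $A$ and $A^T$, and $O(n)$ other operations.

Start with $H_0=Z=I$. After every $s$ insertions, set $H_0=H$ by saving $c$. Then rebuild $Z$ for $H_0$ by Lemma 4.2, with fresh randomness and failure probability $p/(2\nu)$. There are at most $\nu/s$ rebuilds, so all of them succeed with probability at least $1-p/2$. Since $q=\tilde O(q_0)$, their amortized cost per insertion is within the stated bound.

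Between rebuilds, $H=H_0+BB^T$, where $B$ consists of fewer than $s$ columns of $A/\sqrt\lambda$. We store only their indices and the inverse of $I+B^TZB$. An insertion borders this matrix, which takes one application of $Z$, two products and $O(n+s^2)$ operations. A zero pivot can occur only after an unsuccessful rebuild, and in that case we abort the run.

The Woodbury formula
$$Z'=(Z^{-1}+BB^T)^{-1}=Z-ZB(I+B^TZB)^{-1}B^TZ$$
applies $Z'$ at the same order of cost. After a successful rebuild, $H\preceq Z'^{-1}\preceq3H$. This is a matrix inequality, so it covers right-hand sides that depend on $Z$.

To compute SOLVE$(z)$, start from $v=0$ and iterate $v\leftarrow v+Z'(z-Hv)$. Each iteration contracts the error by a factor $2/3$ in the $H$-norm. After $l$ iterations, $\|v-H^{-1}z\|_2\le(2/3)^l\|z\|_2$. By (2.2), every argument of SOLVE has $\|z\|_2\le11\ell T\rho\eta$. Hence $y=v/(\theta\lambda)$ satisfies
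$$\rho\|y-M^{-1}z\|_2\le(2/3)^l\,11\ell Tk.$$
This is at most $\zeta$ for some $l=\tilde O(1)$. □

## 5. Conclusion

Given bounds on the column norms and on a dual solution, KPA solves basis pursuit to relative accuracy $\epsilon\ge\chi^{-2}$ in $\tilde O(\mathcal C\Gamma^{2/3}+\mathcal C^{5/6}\Gamma^{8/9})$ operations. The penalty metric changes by only $\tilde O(\Gamma^{2/3})$ rank-one terms, so one block Krylov computation can serve many iterations.

Two limitations remain. We reach the cost $\tilde O(\mathcal C\Gamma^{2/3})$ only for $\Gamma=\tilde O(\mathcal C^{3/4})$, and we do not show that the second term is necessary. Also, Lemma 4.2 relies on cancellation between numbers as large as $e^{\tilde O(q)}$. The results are therefore operation counts in exact arithmetic, and we make no claim about bit complexity or floating-point performance.
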